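# The Limits of Adaptive Sampling and Scenario Bundling in Progressive Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based progressive hedging enlarges its scenario set as it runs and re-solves every retained scenario in each iteration, so that cheap early iterations may shorten the expensive late ones. We show that in the worst case they cannot. We consider Lipschitz convex stochastic programs on a Euclidean ball of unrestricted dimension, and randomized algorithms that access the scenario functions only through regularized subproblems. Suppose that iteration $k$ of $K$ has $N_k$ scenarios available and may solve bundles of $B_k\le N_k$ scenarios jointly. The minimax error is then
$$\min_{1\le k\le K}\Big\{\frac1{\sqrt{N_k}}+\frac1{\sqrt{B_k}+\dots+\sqrt{B_K}}\Big\},$$
up to factors logarithmic in the subproblem budget, and up to absolute constants when all $B_k=1$. For methods that re-solve all retained scenarios one at a time, the optimal number of subproblems for accuracy $\varepsilon$ is $\Theta(\varepsilon^{-3})$. This holds for data-dependent sample sizes and stopping rules, and a fixed sample attains it. Re-solving only $N_k^\alpha$ scenarios per iteration changes the order to $\varepsilon^{-2}+\varepsilon^{-1-2\alpha}$. Bundles of size $B$ divide the second term by $\sqrt B$, up to a logarithm.

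## 1. Introduction

### 1.1 Problem setup

We study the stochastic program
$$\min_{x\in X} f(x)=E[h(x,\tilde\omega)].\tag{1}$$
Here $X$ is the Euclidean ball of radius $R$ about the origin, and each $h(\cdot,\omega)$ is convex and $G$-Lipschitz on the whole space. The distribution is available through i.i.d. scenarios $\omega^1,\omega^2,\dots$. The *error* of $x\in X$ is $f(x)-\min_Xf$. Worst cases are taken over all such instances in all dimensions. We set $G=R=1$ in this introduction.

### 1.2 Progressive hedging with a growing sample

The progressive hedging (PH) algorithm of Rockafellar and Wets [11] solves, for each scenario $s$, the subproblem
$$\min_{x\in X}\ h(x,\omega^s)+\langle\lambda^s,x-\bar x\rangle+\frac\rho2\|x-\bar x\|^2.\tag{2}$$
It then updates the average $\bar x$ and the multipliers $\lambda^s$.

Zhang, Zhang and Sen [17] let the scenario set grow, $S_1\subseteq S_2\subseteq\cdots$, and solve (2) for all of $S_k$ in iteration $k$. They update the multipliers by conjugate subgradient directions and a line search. They state a bound of $O(\varepsilon^{-2})$ expected iterations, with sample sizes proportional to the inverse fourth power of a search radius. For a radius of order $\varepsilon$ and fixed remaining constants, this amounts to about $\varepsilon^{-6}$ subproblems. Their experiments compare algorithms by the number of subproblems solved.

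We ask how far this count can be reduced by any choice of directions, penalties, step sizes and sampling rules. The answer has three parts.

- **Adaptive sampling.** The best worst-case count is $\Theta(\varepsilon^{-3})$, and a fixed sample attains it (Theorem 3). An algorithm needs $\Omega(1/\varepsilon)$ iterations *after* its sample has reached size $c\varepsilon^{-2}$. This remains true if it first solves polynomially many regularized sample average approximation (SAA) problems on smaller samples exactly (Theorem 1).
- **Schedules and bundles.** For every prescribed sequence of sample sizes and bundle sizes, the minimax error is the expression in the abstract, up to the logarithmic factors stated there (Theorem 2).
- **Partial re-solving.** With single-scenario subproblems, the optimal count $\Theta(\varepsilon^{-2})$ survives a requirement to solve $|S_k|^\alpha$ scenarios per iteration exactly when $\alpha\le1/2$ (Theorem 3).

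None of the theorems of [17] is used below.

### 1.3 Adaptive sampling and scenario bundling

Warm starts from smaller samples have known benefits. Mokhtari and Ribeiro [8] use them to remove a logarithmic factor from upper bounds for smooth regularized problems. Pasupathy and Song [10] obtain an $O(\varepsilon^{-2})$ work rate on a fixed two-stage linear program under regularity conditions. Our instances depend on $\varepsilon$, so there is no conflict with their result.

Two other devices are common in PH. Randomized variants solve only some of the scenarios in each iteration [3], and bundling solves several scenarios in one subproblem [5]. Our model includes both.

### 1.4 Oracle lower bounds

Accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ scenarios [9] and $\Omega(1/\varepsilon)$ rounds of single-scenario proximal queries [2, 15, 16]. The closest earlier result is that of Woodworth et al. [16]. It bounds the error below by a constant times $1/\text{depth}+1/\sqrt{\text{size}}$, where depth counts rounds and size counts queries.

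That bound uses separate instances for its two terms, and it does not say when the rounds must occur. It leaves open that an algorithm spends $1/\varepsilon$ iterations on a small sample and then finishes in a few iterations on a large one. Such an algorithm would solve only $O(\varepsilon^{-2})$ subproblems. We exclude this possibility, so that the two lower bounds multiply.

Sharper bounds for particular parallel models [12, 14] concern stochastic gradient oracles. Amir et al. [1] prove an $\Omega(\varepsilon^{-4})$ iteration bound for methods that see only the averaged subgradient of a fixed sample. Their argument relies on overfitting, whereas our algorithms see individual scenarios. Arjevani and Shamir [2] treat related local functions, but choose those functions adversarially. Our bundles consist of sampled scenarios and may be regrouped in every iteration.

### 1.5 Lower bound analysis using keyed chains

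Our instance contains many chains of constraints, one for each *key*. Only the chain of one key matters, and that key is encoded in a small bias of the scenario distribution. A small sample does not identify the key, and one subproblem reveals information about only a few chains. Early work is therefore spent on the wrong chains. Once the key is known, its chain must still be traversed from the beginning.

Chains split among scenarios, thresholded links and random orthonormal directions come from [2, 15, 16]. A maximum over a packing of thresholded directions appears in Feldman [6]. The new elements are the statistical key and a chain whose width follows the bundle schedule. The upper bound is a routine combination of smoothing and acceleration [7, 16] with stability of proximal steps [4, 13].

## 2. Sampling-based Scenario Decomposition Algorithms

An algorithm knows $X$ and $G$, but neither $h$ nor the distribution. It may be randomized, and its rules are measurable and defined for every history. Iteration $k$ has four components.

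- **Sampling.** The algorithm chooses an integer $N_k\ge\max\{1,N_{k-1}\}$ from its history and observes $\omega^1,\dots,\omega^{N_k}$.
- **Bundling.** It chooses a finite nonempty list of nonempty *bundles* $I\subseteq\{1,\dots,N_k\}$. Bundles may overlap.
- **Subproblems.** It queries each bundle one or more times. A query specifies a proper, closed, strongly convex function $q$ on $X$. The answer consists of
$$x_I=\arg\min_{x\in X}\ \frac1{|I|}\sum_{s\in I}h(x,\omega^s)+q(x),\tag{3}$$
together with $h(x_I,\omega^s)$ and $\partial h(x_I,\omega^s)$ for all $s\in I$. A query may depend on earlier iterations, on the observed scenarios, and on earlier answers for the same bundle.
- **Synchronization.** All answers are pooled. The algorithm either continues or stops and returns a point $\hat x\in X$.

**Definition 1.** The *work* is the sum of $|I|$ over all queries. For $\alpha\in[0,1]$, an algorithm is an *$\alpha$-sweep method* if the bundles of iteration $k$ cover all newly drawn scenarios and at least $N_k^\alpha$ scenarios in total.

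**Definition 2.** Given an integer $n\ge1$, iteration $k$ is *early* if $N_k\le n$ and *late* otherwise.

**Remark:** Subproblem (2) is a query with $|I|=1$. Classic PH and the algorithm of [17] are 1-sweep methods. A line search confined to one scenario takes place within an iteration. A line-search trial that re-solves and re-averages all scenarios is an iteration of its own.

## 3. Complexity Properties

Rescaling $h$ to $GR\,h(x/R,\omega)$ lets us take $G=R=1$ in the proofs. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 A Family of Hard Instances

Fix integers $n\ge1$, $Q\ge2$, $t\ge1$ and $B_1,\dots,B_t\ge1$. Put
$$J_l=\min\{B_l+1,\ \lceil\log_2(8B_lQ^2)\rceil\},\qquad \Sigma=\sum_{l=1}^tJ_l\sqrt{B_l}.\tag{4}$$
The construction uses the parameters
$$m_l=2B_l,\qquad A=\sum_lJ_l\sqrt{m_l}=\sqrt2\,\Sigma,\qquad T=\sum_lJ_l,\qquad D=\sum_lJ_lm_l,$$
$$\tau=\frac1{30T\sqrt A},\qquad \nu=\frac{\tau}{\max_l m_l^{1/4}},\qquad \kappa=\Big\lceil\frac4{\nu^2}\Big\rceil,\qquad \delta=\min\Big\{\frac1{2A},\frac1{4\sqrt n}\Big\},$$
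$$r=\lceil16\ln(16Q^4(\kappa+8))\rceil,\qquad M=\lceil e^{r/8}\rceil,\qquad d=D+\lceil8\nu^{-2}\ln(16MDQ^3)\rceil.$$
These choices give
$$\eta:=2MD\,e^{-(d-D)\nu^2/8}\le\frac1{8Q^3}.\tag{5}$$
The decision is $x=(u,y)\in\mathbb R^r\times\mathbb R^d$.

We use a standard fact about a vector $v$ that is uniform on the unit sphere of a subspace of dimension $d'$:
$$Ee^{\langle a,v\rangle}\le e^{\|a\|^2/(2d')},\qquad \mathbb P(|\langle v,y\rangle|\ge\nu)\le2e^{-d'\nu^2/2}\quad\text{for }\|y\|\le1.\tag{6}$$

**Keys.** Fix a set $\Theta\subset\{\pm r^{-1/2}\}^r$ of $M$ keys with pairwise inner products at most $1/2$. Such a set can be chosen greedily, because by Hoeffding's inequality each chosen key excludes at most a fraction $e^{-r/8}$ of the cube.

**Chains.** Each key $\theta$ has a chain of $t$ blocks. Block $l$ has strands $i\in\mathbb Z_{m_l}$ and levels $j=1,\dots,J_l$. Draw the following objects, all independently:

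- for each $\theta$, a uniformly random orthonormal family of $D$ vectors $v_{\theta lij}\in\mathbb R^d$;
- for each $\theta$ and $l$, a uniformly random sequence of distinct *shifts* $c_{\theta l1},\dots,c_{\theta lJ_l}\in\mathbb Z_{m_l}$, which is possible because $J_l\le m_l$.

Define the affine functions
$$z_{\theta lij}(x)=m_l^{1/4}\langle v_{\theta lij},y\rangle,\qquad w_{\theta0}(x)=\frac{\langle\theta,u\rangle-3/4}{\sqrt A},\qquad w_{\theta l}(x)=\frac1{m_l}\sum_iz_{\theta liJ_l}(x),$$
and set $z_{\theta li0}=w_{\theta,l-1}$. The *links* are
$$g_{\theta lij}(x)=\big[z_{\theta,l,i,j-1}(x)-z_{\theta lij}(x)-2\tau\big]_+,\qquad 1\le j\le J_l.$$
A link is *slack* at $x$ if the expression in brackets is strictly negative.

**Scenarios.** Draw the *true key* $\theta^*$ uniformly from $\Theta$, independently of the chains. A scenario is a pair $\omega=(\xi,p)$ with independent components.

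- The vector $\xi\in\{\pm r^{-1/2}\}^r$ has independent coordinates and mean $\delta\theta^*$.
- The integer $p$ is uniform modulo the least common multiple of $m_1,\dots,m_t$.

The link $g_{\theta lij}$ is *present* in $\omega$ if $i\equiv p+c_{\theta lj}\pmod{m_l}$. Thus one link of each level is present. Set
$$\phi(x,p)=\frac1{2\sqrt A}\max_{\theta\in\Theta}\sum_{l=1}^t\sum_{j=1}^{J_l}g_{\theta,l,\,p+c_{\theta lj},\,j}(x),\qquad h(x,\omega)=\frac{\phi(x,p)-\langle\xi,u\rangle}2.\tag{7}$$
The function $h$ does not depend on $\theta^*$. Only the distribution of $\xi$ does.

**Lemma 1.** *Each $h(\cdot,\omega)$ is convex, polyhedral and 1-Lipschitz.*

*Proof.* Only the Lipschitz bound needs an argument. Fix $\theta$ and $p$. The double sum in (7) is a maximum of affine functions. The gradient of each is a sum of terms $\nabla z_{\theta,l,i,j-1}-\nabla z_{\theta lij}$, with at most one term per level.

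The subtracted vectors are orthogonal, and their squared norms add up to at most $A$.

Each leading vector lies in the span of the preceding level, or in the $u$-space for the very first level. Hence the leading vectors are also orthogonal. The first has squared norm $1/A\le1$. One that comes from a level of block $l$ has squared norm at most $\sqrt{m_l}$. The last level precedes no other, so these squared norms also add up to at most $A$.

The gradient therefore has norm at most $2\sqrt A$, and $\phi(\cdot,p)$ is 1-Lipschitz. Finally, $\|\xi\|=1$. ∎

**Definition 3.** A point $x=(u,y)$ *touches* the key $\theta$ if $\langle\theta,u\rangle\ge3/4$, or if $|\langle v_{\theta lij},y\rangle|\ge\nu$ for some $l,i,j$.

The inequality $|\langle v_{\theta lij},y\rangle|<\nu$ implies $|z_{\theta lij}(x)|<\tau$. Hence all links of $\theta$ are slack at a point that does not touch $\theta$.

**Lemma 2.** *With probability at least $1-\eta$, every $x\in X$ with $w_{\theta^*t}(x)<\tau$ has error at least $\delta/20$.*

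*Proof.* We have $2f(x)=E_p\phi(x,p)-\delta\langle\theta^*,u\rangle$. Each link of block $l$ is present with probability $1/m_l$. Keeping only $\theta^*$ in the maximum and telescoping gives
$$E_p\phi(x,p)\ge\frac1{2\sqrt A}\sum_{l,j}\frac1{m_l}\sum_ig_{\theta^*lij}(x)\ge\frac1{2\sqrt A}\big[w_{\theta^*0}(x)-w_{\theta^*t}(x)-2T\tau\big]_+.$$
Suppose $w_{\theta^*t}(x)<\tau$. Since $(2T+1)\tau\le1/(10\sqrt A)$, the right side is at least
$$\frac1{2A}\Big[\langle\theta^*,u\rangle-\frac{17}{20}\Big]_+.$$
As $\delta\le1/(2A)$, we obtain $2f(x)\ge-17\delta/20$.

Now consider the point $x^\circ=(u^\circ,y^\circ)$ given by
$$u^\circ=\frac{19}{20}\theta^*,\qquad y^\circ=\frac1{5\sqrt A}\sum_{l,i,j}m_l^{-1/4}v_{\theta^*lij}.$$
Since $\|y^\circ\|=1/5$, this point lies in $X$. All the functions $z_{\theta^*lij}$ and $w_{\theta^*l}$ equal $1/(5\sqrt A)$ there, so all links of $\theta^*$ vanish.

For $\theta\ne\theta^*$, we have $\langle\theta,u^\circ\rangle\le1/2$, and the vectors of $\theta$ are independent of $y^\circ$. By (6) and a union bound, $x^\circ$ touches no such key with probability at least $1-\eta$. In that case $2f(x^\circ)=-19\delta/20$, which proves the claim. ∎

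**Lemma 3.** *Let $\tilde h$ be obtained from $h$ by deleting some links, that is, replacing them by zero. Suppose that every deleted link that is present in a scenario of $I$ is slack at $x$. If $x$ solves (3) for one of $h$ and $\tilde h$, then the query has the same answer for both.*

*Proof.* For $s\in I$, the functions $h(\cdot,\omega^s)$ and $\tilde h(\cdot,\omega^s)$ agree near $x$. Their values and subdifferentials at $x$ therefore agree. A local minimizer of a strongly convex problem is its unique minimizer. ∎

### 3.2 Early Iterations

Fix an algorithm and truncate it as follows. It makes at most $Q$ queries to each bundle in an iteration. It stops and returns $0$ rather than do any of the following:

- use more than $Q$ bundles in total;
- begin more than $t$ late iterations;
- use a bundle larger than $B_l$ in its $l$-th late iteration.

The truncated algorithm makes at most $Q^2$ queries. Early bundles may have any size. Probabilities now refer to the instance, the scenarios and the algorithm's random seed.

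**Lemma 4.** *With probability at least $1-\eta$, every point of $X$ touches at most $\kappa+8$ keys.*

*Proof.* Suppose that $k$ keys satisfy $\langle\theta,u\rangle\ge3/4$ for some $u$ with $\|u\|\le1$. Bounding the squared norm of their sum gives $9k^2/16\le k+k(k-1)/2$. Hence $k\le8$.

Next suppose that some $y$ with $\|y\|\le1$ satisfies $|\langle v,y\rangle|\ge\nu$ for vectors $v$ from $\kappa$ different keys. Then a signed sum $V$ of these vectors has $\|V\|\ge\kappa\nu$.

For a fixed choice of indices and signs, the summands are independent. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^d$. By (6),
$$E\exp\frac{d\|V\|^2}{4\kappa}=E\exp\Big(\sqrt{\tfrac d{2\kappa}}\,\langle\zeta,V\rangle\Big)\le E\exp\frac{\|\zeta\|^2}4=2^{d/2}.$$
Since $\kappa\nu^2\ge4$, Markov's inequality gives
$$\mathbb P(\|V\|\ge\kappa\nu)\le2^{d/2}e^{-d\kappa\nu^2/4}\le e^{-d\kappa\nu^2/8}.$$
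There are at most $(2MD)^\kappa$ choices of indices and signs. The total probability is at most $\eta^\kappa\le\eta$. ∎

**Lemma 5.** *The probability that a point returned by a query in an early iteration touches $\theta^*$ is at most $\eta+1/(4Q)$.*

*Proof.* Let $\mathcal T$ be the event that this happens and that the conclusion of Lemma 4 holds. The event is determined by the chains, the seed, $\theta^*$ and $\omega^1,\dots,\omega^n$.

Let $\mathbb P_0$ be the law under which the vectors $\xi^s$ are uniform on the cube and everything else is unchanged. Under $\mathbb P_0$, the key $\theta^*$ is independent of the chains and of the run. Thus
$$\mathbb P_0(\mathcal T)\le Q^2(\kappa+8)/M.$$

On the variables that determine $\mathcal T$, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is
$$\prod_{s\le n}\prod_{a\le r}(1+\delta r\,\theta^*_a\xi^s_a).$$
Its second moment under $\mathbb P_0$ is $(1+\delta^2)^{rn}\le e^{r/16}$. By the Cauchy–Schwarz inequality and the choice of $r$,
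$$\mathbb P(\mathcal T)\le\big(Q^2(\kappa+8)e^{-r/8}e^{r/16}\big)^{1/2}\le\frac1{4Q}.$$
Adding the failure probability in Lemma 4 completes the proof. ∎

### 3.3 Late Iterations

We compare the actual run with a *reference run*. It uses the same seed and scenarios, but its queries are answered after deleting certain links of $\theta^*$.

- In early iterations, all links of $\theta^*$ are deleted.
- Consider a bundle $I$ in the $l$-th late iteration. For each strand $i$ of block $l$, let $j_i$ be the first level at which $g_{\theta^*lij}$ is present in no scenario of $I$. If there is no such level, set $j_i=J_l$ and call the strand *unbroken*. Delete the links $g_{\theta^*lij}$ with $j\ge j_i$, and all links of $\theta^*$ in later blocks.

In the second case, call the vectors $v_{\theta^*lij}$ with $j\ge j_i$, and all vectors of $\theta^*$ in later blocks, *hidden from $I$*. No remaining link involves a hidden vector.

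**Lemma 6.** *With probability at least $1-1/(4Q)-(Q^2+1)\eta$, the reference run has the following properties.*

1. *No late bundle has an unbroken strand.*
2. *Every point $(u,y)$ returned for a late bundle satisfies $|\langle v,y\rangle|<\nu$ for all $v$ hidden from that bundle.*
3. *The output satisfies $w_{\theta^*t}(\hat x)<\tau$.*

*Proof.* Let $\mathcal F_l$ be generated by the seed, $\theta^*$, all scenarios, the chains of all other keys, and the vectors and shifts in blocks $1,\dots,l-1$ of $\theta^*$. By induction on $l$, the reference run is $\mathcal F_l$-measurable up to and including the choice of bundles in late iteration $l$.

*Property 1.* Condition on $\mathcal F_l$ and fix a bundle $I$ of that iteration. Its scenarios have at most $B_l$ residues $p$ modulo $m_l$. Strand $i$ is unbroken only if all of
$$i-c_{\theta^*l1},\ \dots,\ i-c_{\theta^*lJ_l}$$
are among these residues. These numbers form a uniform sample without replacement from $2B_l$ residues. The probability is zero if $J_l=B_l+1$, and is at most $2^{-J_l}\le1/(8B_lQ^2)$ otherwise. A union bound over $2B_l$ strands and at most $Q$ bundles gives $1/(4Q)$.

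*Property 2.* Condition also on the shifts of block $l$ of $\theta^*$. This determines which vectors are hidden from $I$. Then condition on the vectors of $\theta^*$ that are not hidden from $I$.

All queries and answers for $I$ in this iteration are now determined, because they do not use the answers for other bundles of the same iteration. Each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-D$. By (6), each answer violates Property 2 with probability at most $\eta$. A union bound over $Q$ bundles and $Q$ queries per bundle gives $Q^2\eta$.

*Property 3.* The reference run never uses the vectors $v_{\theta^*tiJ_t}$. Condition on everything else and apply (6) to the output. With probability at least $1-\eta$, we have $|z_{\theta^*tiJ_t}(\hat x)|<\tau$ for all $i$, and hence $w_{\theta^*t}(\hat x)<\tau$. ∎

**Theorem 1.** *Let $n\ge1$, $Q\ge2$, $t\ge0$ and $B_1,\dots,B_t\ge1$ be integers. Define $\Sigma$ by (4), with $\Sigma=2$ if $t=0$. There is a distribution over instances of (1), with polyhedral scenario functions, finitely many outcomes and dimension $O(\Sigma^4\log(Q\Sigma))$, that has the following property. For every algorithm of Section 2, the probability that all three statements below hold is at most $1/Q$.*

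- *It makes at most $Q$ queries.*
- *It has at most $t$ late iterations, and the $l$-th uses bundles of size at most $B_l$.*
- *Its output has error less than*
$$\frac{GR}{80}\min\Big\{\frac1{\sqrt n},\frac1\Sigma\Big\}.$$

*If $t\ge1$ and all $B_l=1$, then $\Sigma=2t$ and the dimension is $O(t^3\log(Qt))$.*

*Proof.* The case $t=0$ follows from the case $t=1$, $B_1=1$, so assume $t\ge1$. Truncation does not change a run that satisfies the first two statements. It therefore suffices to bound the error of the truncated algorithm.

By Lemmas 2, 5 and 6 and by (5), the favorable events of these three lemmas hold together except with probability
$$\frac1{2Q}+(Q^2+3)\eta\le\frac1Q.$$
Assume that they hold. We show by induction over the queries that the actual and reference runs coincide.

In an early iteration, the actual answer does not touch $\theta^*$. All deleted links are slack there, so Lemma 3 shows that the reference answer is the same.

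In late iteration $l$, consider the reference answer for a bundle $I$. By Property 1, each link $g_{\theta^*lij_i}$ is absent from $I$. Every other deleted link involves only hidden vectors. This includes the first links of block $l+1$, because $w_{\theta^*l}$ averages over the last level of block $l$. By Property 2, all these links are slack. Lemma 3 shows that the actual answer is the same.

The outputs therefore agree. Property 3 and Lemma 2 give an error of at least
$$\frac\delta{20}=\min\Big\{\frac1{40\sqrt2\,\Sigma},\frac1{80\sqrt n}\Big\}.$$

For the dimension, note that $\nu^{-2}=900T^2A\max_l\sqrt{m_l}\le900A^4$, that $D\le A^2$, and that $r=O(\log(Q\Sigma))$. If all $B_l=1$, then $\nu^{-2}=O(t^3)$. ∎

**Remarks:** (a) An early query may use all $n$ scenarios and an arbitrarily small regularizer. Its answer determines the primal solution and the optimal multipliers of that regularized SAA problem. When all $B_l=1$, one may allow $Q=2^t$ queries in dimension $O(t^4)$, and the error bound is unchanged.

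(b) Overfitting plays no role when all $B_l=1$. Then $p$ takes two values, $0\le\phi\le1$ on $X$, and the remaining randomness is linear. The SAA objective $f_N$ on $N$ scenarios satisfies $E\sup_X|f_N-f|\le GR/\sqrt N$.

### 3.4 A Matching Algorithm

We use the accelerated stochastic approximation method of Lan [7, Corollary 1]. Let $e$ be convex with $\rho$-Lipschitz gradient on $X$. Suppose that unbiased gradient estimates with variance at most $\sigma^2$ are available. From $k\ge1$ successive estimates, the method returns $\hat a\in X$ with
$$E\,e(\hat a)-\min_Xe\le C\Big(\frac{\rho R^2}{k^2}+\frac{\sigma R}{\sqrt k}\Big).\tag{8}$$

**Lemma 7.** *For all positive integers $t,b,N$, there is an algorithm with at most $t$ iterations and bundles of size at most $b$ that uses each of the first $N$ scenarios in at most one query, uses no other scenario, and has expected error at most*
$$CGR\Big(\frac1{t\sqrt b}+\frac1{\sqrt N}\Big).$$

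*Proof.* Replace $b$ by $\min\{b,N\}$, and then $t$ by $\min\{t,\lfloor\sqrt{N/b}\rfloor\}$. This increases $1/(t\sqrt b)$ by at most $2/\sqrt N$ and ensures $t^2b\le N$. Each iteration can now be given $t$ fresh bundles of size $b$.

Put $\rho=t/\sqrt b$, and let $f_I$ be the average of the scenario functions in a fresh bundle $I$. Define
$$x_I(a)=\arg\min_{x\in X}\Big\{f_I(x)+\frac\rho2\|x-a\|^2\Big\},$$
and let $e(a)$ be the expected optimal value of this problem. As an average of Moreau envelopes, $e$ is convex and has the $\rho$-Lipschitz gradient $\rho(a-Ex_I(a))$. Moreover, $e\le f$ on $X$.

Replacing one scenario changes $f_I$ by a $(2/b)$-Lipschitz function. By strong convexity, it moves $x_I(a)$ by at most $2/(\rho b)$. This has two consequences. First, the Efron–Stein inequality bounds the variance of $\rho(a-x_I(a))$ by $2/b$. Second, exchanging a scenario with an independent copy gives $E[f(x_I(a))-f_I(x_I(a))]\le2/(\rho b)$, so that
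$$Ef(x_I(a))\le e(a)+\frac2{\rho b}.\tag{9}$$

For $t\ge2$, apply (8) with $k=t-1$. Each gradient estimate averages $t$ fresh bundles, so $\sigma^2\le2/(tb)$. We obtain
$$E\,e(\hat a)\le\min_Xf+\frac C{t\sqrt b}.$$
For $t=1$, the same bound holds with $\hat a=0$, since $e(0)\le\min_Xf+\rho/2$.

In the last iteration, return $x_I(\hat a)$ for a fresh bundle. By (9), this adds at most $2/(t\sqrt b)$ to the bound. ∎

### 3.5 Convergence Rate for a Prescribed Schedule

Fix integers $1\le N_1\le\dots\le N_K$ and $1\le B_k\le N_k$, and a budget $Q\ge\max\{2,\sum_kN_k\}$. Consider algorithms with $K$ iterations and at most $Q$ queries, in which iteration $k$ has sample size $N_k$ and bundles of size at most $B_k$. Let $\mathcal E$ be their minimax expected error. Define
$$H_k=\sum_{l=k}^K\sqrt{B_l},\qquad\Psi=\min_{1\le k\le K}\Big\{\frac1{\sqrt{N_k}}+\frac1{H_k}\Big\}.$$

**Theorem 2.** *Let $B=\max_kB_k$ and $L=\min\{B+1,\lceil\log_2(8BQ^2)\rceil\}$. Let $\Gamma\le1+\log_2B$ be the number of distinct values of $\lfloor\log_2B_k\rfloor$. Then*
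$$\frac{GR\,\Psi}{320L}\le\mathcal E\le C\,\Gamma\,GR\,\Psi.$$
*The upper bound is attained by a 1-sweep method. In particular, if all $B_k=1$, then*
$$\mathcal E=\Theta\Big(GR\min_{1\le k\le K}\Big\{\frac1{\sqrt{N_k}}+\frac1{K-k+1}\Big\}\Big).$$

*Proof.* Let $k$ be the first index with $\sqrt{N_k}\ge H_k$. It exists because $N_K\ge B_K$, and it satisfies $\Psi\le2/H_k$.

If $k>1$, set $n=N_{k-1}$. Then $\sqrt n<H_{k-1}$, so $\Psi\le2/\sqrt n$. If $k=1$, set $n=1$, and the same inequality holds because $\Psi\le2$.

The late iterations form a final segment of $k,\dots,K$, possibly empty. Apply Theorem 1 with their bundle limits, so that $\Sigma\le LH_k$. Since $1-1/Q\ge1/2$,
$$\mathcal E\ge\frac1{160}\min\Big\{\frac1{\sqrt n},\frac1{LH_k}\Big\}\ge\frac\Psi{320L}.$$

For the upper bound, let $k$ attain $\Psi$. Group the iterations $k,\dots,K$ by the value of $\lfloor\log_2B_l\rfloor$. Some group contributes at least $H_k/\Gamma$ to $H_k$. If it has $t$ iterations and smallest bundle limit $b$, then $t\sqrt b\ge H_k/(\sqrt2\,\Gamma)$.

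Run the algorithm of Lemma 7 in these iterations with $N=N_k$. Complete every iteration to a 1-sweep by single-scenario queries whose answers are ignored. This uses at most $\sum_lN_l\le Q$ queries. ∎

**Remark:** Take all $B_k=1$ and $N_k=\lceil k^\gamma\rceil$ for a fixed $\gamma>0$. Then $\mathcal E$ has order $K^{-\min\{1,\gamma/2\}}$. The best 1-sweep method on this schedule reaches error $\varepsilon$ with work of order
$$\varepsilon^{-(1+\gamma)\max\{1,\,2/\gamma\}}.$$
Quadratic growth is the only power law that gives $\varepsilon^{-3}$. Doubling the sample in every iteration gives error of order $1/K$, and so requires work exponential in $1/\varepsilon$.

### 3.6 Optimal Work

We now allow the sample sizes and the stopping time to depend on the data. Consider $\alpha$-sweep methods with bundles of size at most $B$ that, on every instance, return a point of error at most $\varepsilon$ with probability at least $2/3$. Let $W_{\alpha,B}(\varepsilon)$ be the infimum of their worst-case expected work.

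**Theorem 3.** *Let $\alpha\in[0,1]$, $B\ge1$ and $\chi=GR/\varepsilon\ge200$. Then*
$$c\Big(\chi^2+\frac{\chi^{1+2\alpha}}{\sqrt B\,\min\{B,\log\chi\}}\Big)\le W_{\alpha,B}(\varepsilon)\le C\Big(\chi^2+\frac{\chi^{1+2\alpha}}{\sqrt B}\Big).$$
*The lower bound holds on polyhedral instances of dimension $O(\chi^4\log\chi)$. The upper bound is attained with a fixed sample. In particular,*
$$W_{1,1}(\varepsilon)=\Theta\big((GR/\varepsilon)^3\big).$$

*Proof.* Set
$$n=\lfloor(\chi/200)^2\rfloor,\qquad Q=\lceil\chi^3\rceil,\qquad t=\Big\lfloor\frac{\chi}{100L\sqrt B}\Big\rfloor,$$
where $L=\min\{B+1,\lceil\log_2(8BQ^2)\rceil\}$. Apply Theorem 1 with all $B_l=B$. Both $\Sigma$ and $\sqrt n$ are at most $\chi/100$, so the error threshold in that theorem exceeds $\varepsilon$.

With probability at least $2/3-1/Q\ge1/2$, the algorithm therefore makes more than $Q$ queries or has at least $t+1$ late iterations. In the second case, it queries more than $n$ different scenarios, and each late iteration costs at least $n^\alpha$. Since $Q\ge(t+1)n$, in both cases its work is at least
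$$\max\{n,(t+1)n^\alpha\}\ge c\Big(\chi^2+\frac{\chi^{1+2\alpha}}{L\sqrt B}\Big).$$
Some instance has expected work at least half of this.

If $B\le\chi^2$, then $L\le C\min\{B,\log\chi\}$. If $B>\chi^2$, the term $\chi^2$ dominates the claimed bound. This proves the lower bound.

For the upper bound, apply Lemma 7 with $b=B$, $N=\lceil C'\chi^2\rceil$ and $t=\lceil C'\chi/\sqrt B\rceil$. For a large enough absolute constant $C'$, the expected error is at most $\varepsilon/3$. Markov's inequality gives success probability at least $2/3$.

Draw all $N$ scenarios in the first iteration, and add ignored queries to satisfy Definition 1. The work is at most $2N+t\lceil N^\alpha\rceil$, which has the stated order. ∎

**Remark:** Consider any version of the algorithm of [17] that reaches error $\varepsilon$ with probability $2/3$ on all instances of (1). By Theorem 3, it solves $\Omega((GR/\varepsilon)^3)$ subproblems in expectation on some instance. The method that attains this order is the smoothing method of Lemma 7. We make no claim that the algorithm of [17] attains it.

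## 4. Conclusion

For Lipschitz convex stochastic programs of unrestricted dimension, accessed through regularized subproblems, we have established the following limits.

1. If all retained scenarios are re-solved individually, the optimal worst-case work is $\Theta(\varepsilon^{-3})$. Adaptive sample sizes do not improve this order over a fixed sample.
2. Iterations made before the sample reaches order $\varepsilon^{-2}$ do not reduce the worst-case order of the number needed afterwards.
3. An iteration with bundles of size $B$ is worth $\sqrt B$ single-scenario iterations, up to logarithmic factors.
4. With single-scenario subproblems, the square root of the sample size is the largest power that can be re-solved in every iteration while keeping the work at $O(\varepsilon^{-2})$.

The bounds are tight up to constants for bounded bundle sizes. For large bundles, we do not know whether the logarithmic factors can be removed. The hard instances depend on $\varepsilon$ and have dimension polynomial in $1/\varepsilon$. The results therefore leave room for gains from adaptive sampling in low dimension or on structured problems, such as the test problems in [17].
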